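# No Swap No Cry: A Short Proof of the Bag-Rademacher Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), a classifier is fitted from bags of observations, each annotated only with its fraction of positive labels. Patrini, Nock, Rivera and Caetano bounded the true risk in this setting by a bag-empirical risk, a bag Rademacher complexity and a Label Proportion Complexity. We give a short proof of their bound. It uses one identity on a double sample, one estimate for the insertion of an example, and one application of McDiarmid's inequality. The theorem is false as printed, so we prove it with three corrections, and we show by explicit examples that each is necessary. The result covers all symmetric proper scoring losses, all bounded sets of classifiers and any number of bags. Under the condition on the loss that the original proof uses, it attains the announced deviation term, constant included.

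## 1 Introduction

Labels often reach a learner only after aggregation, as with votes counted by district or diagnoses reported by hospital. LLP asks what such counts reveal about individual predictions. Patrini, Nock, Rivera and Caetano [1] support their algorithms for LLP with a uniform convergence result, their Theorem 8. It is the one theorem of [1] that controls the true risk, and it is our subject. The usual Rademacher bound does not apply directly, for two reasons. Members of a bag share a proportion, so their losses are dependent. Moreover, exchanging examples between two samples, as symmetrization normally does, alters the proportions in both.

**Related work.** The closest work is the proof in [1] (Supplement, Subsection 2.9), and we know of no different one. From it we keep the observation that the loss is affine in the label, later developed into the theory of linear-odd losses [2]. Like [1], we use a ghost sample and bounded differences, following [3]. Other guarantees for LLP concern the prediction of proportions [4], or other estimators and models of bags [5, 6, 7]. Three further ideas below are borrowed. Concentrating the deviation and its empirical penalty together is familiar from model selection [8]. The coupling of balanced and independent signs appears in [9]. The fact that shrinking coefficients cannot increase a Rademacher average is the elementary contraction principle [10]. We prove what we use of these. The only result that we quote is McDiarmid's inequality [11].

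**Contributions.** The argument of [1], eqs. (76)–(107) of its Supplement, swaps paired examples and follows the proportions through the swap. This takes two swapped samples, five auxiliary proportion functions, four remainder terms and two changes of distribution. Two concentration bounds and a union bound complete it.

We show that no swap is needed. The Label Proportion Complexity is already defined by two halvings of a double sample. We let the first supply the signs and the second supply the proportions, and then add and subtract a single term. For concentration, we insert an example instead of replacing one, so that only one bag changes, and we concentrate a single random variable.

Section 2 states the results. Section 3 gives the toy domains that force the corrections. Section 4 concludes. The proofs are in the Supplementary Material.

## 2 LLP and bag-Rademacher complexity: theoretical results

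**Learning setting** Let $[m]\doteq\{1,\dots,m\}$. A sample $\mathcal S$ has $m$ examples $(\boldsymbol x_i,y_i)$, with $y_i\in\{-1,1\}$, drawn i.i.d. from $\mathcal D$. A fixed, arbitrary function sends each example to a bag, possibly using attributes that the classifiers ignore. We write $\hat\pi_i$ for the fraction of positive labels in the bag of example $i$. The classifiers $h\in\mathcal H$ satisfy $|h|\le h_*$. Suprema are over $\mathcal H$ and, as usual, are assumed measurable.

Let $\phi$ be permissible: strictly convex, differentiable, symmetric about $1/2$, with domain containing $[0,1]$. With $\phi^\star$ its convex conjugate, the loss is
$$F(t)\doteq\frac{\phi(0)+\phi^\star(-t)}{b},\qquad b\doteq\phi(0)-\phi(1/2)>0 .$$
These are $F_\phi$ and $b_\phi$ in [1]. Two scales appear throughout:
$$c\doteq h_*/b,\qquad \omega\doteq\max_{|t|\le h_*}F(t)-\min_{|t|\le h_*}F(t).$$
To compare with [1], consider the condition

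**(M)** $F(t)\le F(0)$ for all $t\in[0,h_*]$.

The proof in [1] uses (M) without stating it, just before its eq. (83). It holds for the logistic and Matsushita losses, which are decreasing. It holds for every $\phi$ under proper scoring compliance (PSC), that is, when $[-h_*,h_*]\subseteq\phi'([0,1])$, because then $F'(t)=-(\phi')^{-1}(-t)/b\le0$ on this interval.

**Proportions as soft labels** For $q\in[0,1]$, let $F(q,t)\doteq qF(t)+(1-q)F(-t)$.

**Lemma 1** *For all $p,q\in[0,1]$ and all $t$,*
$$F(p,t)=F(q,t)+(q-p)\,t/b. \tag{1}$$
*Under (M), we also have $\omega\le 1+c$.*

(Supplement, Subsection 2.1) The bag-empirical risk of [1] averages the empirical risk over all labelings consistent with the proportions. In a uniformly chosen consistent labeling, example $i$ is positive with probability $\hat\pi_i$. Its average loss is therefore
$$a_i^{\mathcal S}(h)\doteq F(\hat\pi_i,h(\boldsymbol x_i)).$$
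For a finite family $a=(a_i)$ of functions of $h$, let $\mathrm{Rad}(a)\doteq\mathbb E_{\boldsymbol\varepsilon}\sup_h\sum_i\varepsilon_ia_i(h)$, where the $\varepsilon_i$ are independent uniform signs. The bag-empirical risk and the bag empirical Rademacher complexity of [1] are then
$$\hat F(\mathcal S,h)=\frac1m\sum_ia_i^{\mathcal S}(h),\qquad R^b_m=\frac1m\mathrm{Rad}(a^{\mathcal S}).$$

**The Label Proportion Complexity** Draw $2m$ examples i.i.d. from $\mathcal D$. Independently of them and of each other, draw two uniform $m$-subsets $\mathcal I_1,\mathcal I_2$ of $[2m]$. For $i\in[2m]$:

- if $i\in\mathcal I_1$, let $\sigma_i\doteq1$ and $p_i\doteq 1_{y_i=1}$;
- if $i\notin\mathcal I_1$, let $\sigma_i\doteq-1$ and let $p_i$ be the proportion of $i$'s bag, measured outside $\mathcal I_1$;
- let $q_i$ be the proportion of $i$'s bag, measured on whichever of $\mathcal I_2$ and its complement contains $i$.

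In [1], $\sigma_i,p_i,q_i$ are written $\sigma_1,\hat\pi^\ell_{|1},\hat\pi^s_{|2}$, and its eq. (13) reads
$$L_{2m}\doteq\mathbb E\sup_h\frac1{2m}\sum_{i=1}^{2m}\sigma_i(q_i-p_i)h(\boldsymbol x_i). \tag{2}$$
The proof in [1] implicitly gives $(\mathcal I_1,\mathcal I_2)$ a different joint law. Our results hold for that law as well (Supplement, Subsection 2.2).

**The generalization bound** We study one random variable,
$$G(\mathcal S)\doteq\Lambda(\mathcal S)-2\,\mathrm{Rad}(a^{\mathcal S}),\qquad\text{where}\quad \Lambda(\mathcal S)\doteq\sup_h\Big\{m\,\mathbb E_{\mathcal D}[F(yh(\boldsymbol x))]-\sum_ia_i^{\mathcal S}(h)\Big\}.$$

**Lemma 2** $\ \mathbb E\,G\le(2m/b)\,L_{2m}+\omega\sqrt{m/2}$.

(Supplement, Subsection 2.2) This Lemma replaces the swap. The next shows that the dependence within bags costs only a constant, whatever their sizes.

**Lemma 3** *Replacing one example of $\mathcal S$ changes $G$ by at most $3\omega+4c$.*

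(Supplement, Subsection 2.3) McDiarmid's inequality now gives the main result.

**Theorem 4** *For any permissible $\phi$, any $m\ge1$ and any $0<\delta\le1$, with probability $>1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathbb E_{\mathcal D}[F(yh(\boldsymbol x))]\le\hat F(\mathcal S,h)+2R^b_m+\frac2bL_{2m}+4(\omega+c)\sqrt{\frac1{2m}\log\frac2\delta}. \tag{3}$$
*Under (M), the factor $4(\omega+c)$ is at most $4(2h_*/b+1)$. In addition, on every sample,*
$$\Big|R^b_m-\frac1bQ_m\Big|\le R^e_m, \tag{4}$$
*where*
$$Q_m\doteq\mathbb E_{\boldsymbol\varepsilon}\sup_h\frac1m\sum_i\varepsilon_i\big(\hat\pi_i-\tfrac12\big)h(\boldsymbol x_i),\qquad R^e_m\doteq\mathbb E_{\boldsymbol\varepsilon}\sup_h\frac1m\sum_i\varepsilon_iF\big(\tfrac12,h(\boldsymbol x_i)\big).$$

(Supplement, Subsection 2.4) Inequalities (3) and (4) correspond to eqs. (14) and (15) in Theorem 8 of [1], with three corrections.

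(i) The printed coefficient of $L_{2m}$ is $1$. The only valid coefficient is $2/b$. The Supplement of [1] drops a factor $1/b$ after its eq. (100) and a factor $2$ in its eq. (103). This amounts to a choice of scale. Replacing $(\phi,\mathcal H)$ by $(s\phi,s\mathcal H)$ multiplies $b$ and $L_{2m}$ by $s$, and preserves the risks, $R^b_m$, $c$ and $\omega$. Every loss can thus be normalized to $b=2$, and then (3) under (M) gives the printed eq. (14) verbatim.

(ii) The factor $4(2h_*/b+1)$ is printed for all losses, but it can fail without (M). Inequality (3) holds with or without (M).

(iii) The printed eq. (15) is $R^b_m\le2bQ_m$ under PSC. It omits $R^e_m$, the label-free complexity of the even part of the loss, and the coefficient of $Q_m$ should be $1/b$. Inequality (4) is two-sided and does not need PSC.

## 3 Toy domains

Each domain below has a single bag and linear classifiers on the real line. All values are computed exactly.

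**The coefficient of $L_{2m}$** Take any permissible $\phi$. Let $x=y$ be a uniform sign, and let $\mathcal H$ contain only $h(x)=\theta x$, with $\theta\ne0$ small enough for PSC. Then $R^b_m=0$. If $\hat\pi$ is the proportion in $\mathcal S$, then
$$\frac1m\sum_i(\hat\pi-1_{y_i=1})\,h(x_i)=-2\theta\hat\pi(1-\hat\pi). \tag{5}$$
By (1), the true risk minus $\hat F(\mathcal S,h)$ equals (5) divided by $b$. This tends to $-\theta/(2b)$ almost surely as $m\to\infty$.

In (2), the terms $\sigma_iq_ih(x_i)$ have mean zero, since $\sigma_i$ is a uniform sign independent of $(q_i,x_i)$. The remaining terms contribute half the mean of (5), so $L_{2m}\to-\theta/4$. A bound of the form (3) with $\kappa L_{2m}$ in place of $(2/b)L_{2m}$ therefore requires
$$-\theta/(2b)\le-\kappa\theta/4$$
for both signs of $\theta$. This forces $\kappa=2/b$. Normalizing (2) by $1/m$ instead would force $\kappa=1/b$. Neither value is $1$ for the logistic, Matsushita or square loss, where $b=\log2$, $1/2$ and $1/4$ respectively.

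**The range of the loss** Take the square loss $F(t)=(1-t)^2$. Let $y=1$ always, let $x$ be uniform on $\{1,101\}$, and let $\mathcal H$ contain only $h(x)=x$. Then $R^b_m=L_{2m}=0$ and the true risk is $5000$. For $m=1$ and $\delta=1/3$, the printed deviation term is $3236\sqrt{(\log6)/2}<3236$. With probability $1/2$ we have $\hat F(\mathcal S,h)=0$, and the printed bound fails.

**The even part** Take the square loss, $\mathcal S=\{(1,1),(1,-1)\}$ and $\mathcal H=\{x\mapsto0,\ x\mapsto x\}$. PSC holds, and $Q_2=0$ because the proportion is $1/2$. On both examples, the two classifiers have losses $F(\frac12,0)=1$ and $F(\frac12,1)=2$. Hence
$$R^b_2=\mathbb E\max\{0,(\varepsilon_1+\varepsilon_2)/2\}=1/4,$$
so no multiple of $Q_m$ bounds $R^b_m$. Here (4) is an equality. It is also an equality for any set of classifiers with values in $\{-h_*,h_*\}$, since then $R^e_m=0$ and $R^b_m=Q_m/b$.

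## 4 Conclusion

The bag-Rademacher bound needs no tracking of proportions through swaps. Because the loss is affine in the label, the double-sample deviation splits in one step into a signed sum of bag losses and the sum that defines the Label Proportion Complexity. Inequalities (3) and (4) use nothing about the loss beyond (1) and $\omega<\infty$. They therefore extend to every linear-odd loss [2] with $F(-t)-F(t)=t/b$, $b>0$, that is bounded on $[-h_*,h_*]$.

---

# Supplementary Material

## 1 Table of contents

Subsections 2.1 to 2.3 prove Lemmas 1 to 3. Subsection 2.4 proves Theorem 4.

## 2 Supplementary Material on Proofs

### 2.1 Proof of Lemma 1

Substituting $1-u$ for $u$ in $\phi^\star(t)=\sup_u\{ut-\phi(u)\}$ gives $\phi^\star(t)=t+\phi^\star(-t)$. Hence $F(-t)=F(t)+t/b$, so $F(q,t)=F(-t)-qt/b$, which gives (1).

Taking $u=0$ shows that $F\ge0$. Also $F(0)=1$, because $\phi$ is minimal at $1/2$. Under (M), for $t\in[0,h_*]$, we get $0\le F(t)\le F(-t)=F(t)+t/b\le1+c$. ∎

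### 2.2 Proof of Lemma 2

Subtracting a constant from $F$ affects neither $G$ nor (1). In this proof and the next, we may thus assume that $|F|\le\omega/2$ on $[-h_*,h_*]$.

Use the double sample of (2), and write $h_i\doteq h(\boldsymbol x_i)$. Take $\mathcal S$ to be the examples outside $\mathcal I_1$. Those inside are independent of $\mathcal S$, and their total loss has mean $m\,\mathbb E_{\mathcal D}[F(yh(\boldsymbol x))]$. Jensen's inequality, followed by (1), gives
$$\mathbb E\,\Lambda\ \le\ \mathbb E\sup_h\sum_{i=1}^{2m}\sigma_iF(p_i,h_i)\ \le\ \mathbb E\sup_h\sum_{i=1}^{2m}\sigma_iF(q_i,h_i)+\frac{2m}bL_{2m}. \tag{6}$$

To make the signs independent, generate $\mathcal I_1$ as the indexes of the $m$ largest among $2m$ independent uniform variables $U_i\in[-1,1]$. Let $\varepsilon_i\doteq\mathrm{sign}(U_i)$. The sets $\mathcal I_1$ and $\{i:\varepsilon_i=1\}$ are nested, and $\sum_i\sigma_i=0$. Hence $\sum_i|\varepsilon_i-\sigma_i|=|\sum_i\varepsilon_i|$, whose mean is at most $\sqrt{2m}$. Replacing $\boldsymbol\sigma$ by $\boldsymbol\varepsilon$ in the last supremum of (6) thus costs at most $(\omega/2)\sqrt{2m}=\omega\sqrt{m/2}$ in expectation.

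Now split the sum between $\mathcal I_2$ and its complement. Each half is an i.i.d. sample of size $m$, and the $q_i$ are its own proportions. Therefore
$$\mathbb E\sup_h\sum_{i=1}^{2m}\varepsilon_iF(q_i,h_i)\le2\,\mathbb E\,\mathrm{Rad}(a^{\mathcal S}),$$
and the Lemma follows. ∎

*Remark.* In the proof of [1], $\mathcal I_2$ arises by pairing $\mathcal I_1$ with its complement and swapping each pair with probability $1/2$. If (2) is read with that law, then given $\mathcal I_2$, the $\sigma_i$ are already independent uniform signs within each half. One takes $\boldsymbol\varepsilon=\boldsymbol\sigma$ and omits the coupling.

### 2.3 Proof of Lemma 3

Multiplying one $a_i$ by $\lambda\in[0,1]$ cannot increase $\mathrm{Rad}(a)$, because the result is a convex, even function of $\lambda\in\mathbb R$. We call this *shrinking*.

Fix a sample $\mathcal T$ of $m-1$ examples, and define $a^{\mathcal T}$ and $\Lambda(\mathcal T)$ by the same formulas, keeping the factor $m$ in $\Lambda$. Form $\mathcal S$ by inserting any example $(\boldsymbol x,y)$, and let $k$ be the size of its bag in $\mathcal S$. The insertion creates one term of magnitude at most $\omega/2$. It alters only the terms of the $k-1$ other members of that bag, for which
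$$a_i^{\mathcal S}(h)=\Big(1-\frac1k\Big)a_i^{\mathcal T}(h)+\frac1kF(yh(\boldsymbol x_i)). \tag{7}$$
Their proportion moves by at most $1/k$, so by (1) each of these terms moves by at most $c/k$. Consequently,
$$|\Lambda(\mathcal S)-\Lambda(\mathcal T)|\le c+\frac\omega2,\qquad -c\le\mathrm{Rad}(a^{\mathcal S})-\mathrm{Rad}(a^{\mathcal T})\le\omega .$$
The first bound is the sum of the changes. For the lower bound on Rad, shrink the new term to zero, and note that the other changes total at most $c$. For the upper bound, discard the new term and the $k-1$ last summands of (7), at a cost of at most $\omega/2+\omega/2$. What remains is a shrinking of $a^{\mathcal T}$.

So, whichever example is inserted, $G(\mathcal S)$ lies in an interval that depends only on $\mathcal T$ and has length $(2c+\omega)+2(c+\omega)=3\omega+4c$. ∎

### 2.4 Proof of Theorem 4

McDiarmid's inequality [11] states the following. If a function $G$ of $m$ independent variables changes by at most $D$ when any one of them is replaced, then $\mathbb P\big[G>\mathbb EG+D\sqrt{mu/2}\big]\le e^{-u}$ for all $u>0$.

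Take $u\doteq\log(2/\delta)-1/7$, so that $u>0$ and $e^{-u}<\delta$. By Lemmas 2 and 3, with probability $>1-\delta$,
$$\frac Gm\le\frac2bL_{2m}+\frac{\omega(1+3\sqrt u)+4c\sqrt u}{\sqrt{2m}} .$$
By Cauchy–Schwarz, $1+3\sqrt u\le\sqrt{7+9}\,\sqrt{1/7+u}=4\sqrt{\log(2/\delta)}$. Since also $u\le\log(2/\delta)$, this proves (3). Under (M), Lemma 1 gives $\omega+c\le2h_*/b+1$.

For (4), identity (1) gives
$$a_i^{\mathcal S}(h)+\frac1b\big(\hat\pi_i-\tfrac12\big)h(\boldsymbol x_i)=F\big(\tfrac12,h(\boldsymbol x_i)\big).$$
Rad is subadditive, and $\mathrm{Rad}(-a)=\mathrm{Rad}(a)$. Solving for each term on the left in turn yields $R^b_m\le Q_m/b+R^e_m$ and $Q_m/b\le R^b_m+R^e_m$. ∎
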